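# Gaussian Process Change Point Thresholds That Remain Valid After Kernel Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process change point detectors often fit a kernel to the latest observations and then test for a change on the same observations. The error bounds of Caldarelli et al. (2022) for such a test hold for a kernel chosen in advance. We remove this restriction. Their type I and type II thresholds remain valid for any fitting procedure, with any number of hyperparameters, once $\ln(1/\delta)$ is increased by a term computed from the fitted kernel. Up to a logarithmic factor, this term is proportional to the total variation of the fitted log spectral density. The guarantee holds at every sample size and for every true covariance. The underlying uniform inequality keeps the optimal fixed-kernel constants up to an arbitrarily small loss. We also show that maximum likelihood fitting can drive the type I error of the uncorrected threshold to one, and that the order of the correction is optimal in the worst case.

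## 1. Introduction

In fault monitoring, medicine and finance, a change point (CP) detector is useful only if its false alarms can be controlled. Gaussian processes (GPs) model the correlation between successive measurements (Saatçi et al., 2010), and hypothesis tests turn such models into detectors with error guarantees (Keshavarz et al., 2018; Han et al., 2019).

The ADAGA algorithm of Caldarelli et al. (2022) follows this approach. It trains a GP on a subwindow of recent data and thresholds a quadratic form in those data. Their Theorems 3.3 and 3.4 give thresholds for which each type of error has probability at most $\delta$. However, the proofs treat the trained covariance as deterministic, although it depends on the observations being tested.

For a deterministic matrix, sharper bounds are known, from Laurent & Massart (2000) to the extremal comparisons of Hallman (2024). They do not address this dependence. Neither does the exact chi-square law of Isupova et al. (2026), which is derived for known hyperparameters. Universal inference (Wasserman et al., 2020) permits arbitrary fitting, but it uses a different statistic and fits the alternative on held-out data.

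A bound that holds for all candidate kernels at once would solve the problem. The closest results we know are of two kinds. Dahlhaus & Polonik (2006) control Whittle-type quadratic forms over nonparametric classes, even for locally stationary series. Their forms are linear in the reciprocal spectral density, and their bounds depend on uniform bounds on the spectra and on the integral of the metric entropy, rather than of its square root. Generic chaining handles arbitrary families of matrices (Krahmer et al., 2014; Dirksen, 2015; Hu & Simchi-Levi, 2026). It leaves the complexity of the family to be evaluated, in particular in operator norm, and does not preserve the constants of the fixed-matrix bounds.

In this work we treat the exact inverse covariance matrices, which are nonlinear in the spectral density and do not commute. We approximate them in the positive semidefinite order, which avoids operator-norm nets of the family.

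**Contributions** We

- prove a deviation inequality that holds simultaneously for all kernels whose log spectral density has bounded variation (Theorem 3.2);
- deduce that the thresholds of Caldarelli et al. (2022), with a corrected confidence term, hold after arbitrary fitting (Theorem 3.3), and give a version for an unknown null covariance (Corollary 3.4);
- show that a correction of this order is necessary in the worst case, even for maximum likelihood (Theorem 4.1).

## 2. Background: Tests with a Fixed Kernel

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the positive semidefinite (PSD) order.

**The Test** Let $y\in\mathbb R^n$ be the observations in the subwindow, and let $V_{new}$ be the covariance of the GP trained on them. Under hypothesis $H_k$, $k\in\{0,1\}$, we have $y\sim\mathcal N(0,V_{H_k})$. After cancelling normalization constants (Caldarelli et al., 2022, Lemma 3.5), the statistic and its nominal means are
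$$\mathcal R=-y^TV_{new}^{-1}y,\qquad \mu_{H_k}=-\operatorname{Tr}[V_{H_k}V_{new}^{-1}].$$
Let $\lambda_{H_k}$ be the vector of eigenvalues of $V_{H_k}V_{new}^{-1}$, and define
$$\mathcal W(\lambda,z)=\max\{\sqrt{8z}\,\|\lambda\|_2,\ 8z\|\lambda\|_\infty\}.$$
The thresholds are
$$\mathcal T_I=\mu_{H_0}+\mathcal W(\lambda_{H_0},z_0),\qquad \mathcal T_{II}=\mu_{H_1}-\mathcal W(\lambda_{H_1},z_1).\tag{1}$$
For deterministic $V_{new}$ and $z_0=z_1=\ln(1/\delta)$, Caldarelli et al. prove that $\mathbb P[\mathcal R\ge\mathcal T_I\mid H_0]\le\delta$ and $\mathbb P[\mathcal R\le\mathcal T_{II}\mid H_1]\le\delta$.

**The Effect of Training** Their argument writes $-\mathcal R$ as a weighted sum of independent chi-square variables. This fails after training. For instance, suppose that the overall scale of the covariance is a free hyperparameter. At a maximum of the exact marginal likelihood, the derivative of $c\mapsto y^TV_{new}^{-1}y/c+n\ln c$ vanishes at $c=1$. Hence $\mathcal R=-n$ identically, and all the randomness lies in the thresholds.

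## 3. Testing with a Fitted Kernel

This section states the upper bounds. Their proofs are in Sections B, C and D of the appendix.

### 3.1. Kernels and Their Complexity

Fix an integrable function $M$ from $[0,1]$ to the PSD $n\times n$ matrices. Write $M(J)=\int_JM(u)\,du$ for an interval $J$, and assume $M([0,1])\succ0$. The candidate covariances are
$$V(f)=\int_0^1f(u)M(u)\,du,\qquad f\in\mathcal F,$$
where $\mathcal F$ is the set of positive functions $f$ such that $\ln f$ has finite total variation. The matrices $M(u)$ need not commute.

**Definition 3.1.** Let $\Sigma\ne0$ be PSD. For $f\in\mathcal F$, let $\lambda(f)$ be the vector of eigenvalues of $A(f)=\Sigma^{1/2}V(f)^{-1}\Sigma^{1/2}$. Let $v(f)$ be the total variation of $\ln f$, and set
$$\kappa(f)=\ln\frac{\sup f}{\inf f}\le v(f),\qquad \rho(f)=\frac{\|\lambda(f)\|_2^2}{\|\lambda(f)\|_\infty^2}\in[1,n].$$
The *complexity* of $f$ is
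$$\Lambda_\Sigma(f)=\bigl(1+v(f)\bigr)\,\ln\frac{e\,(1+\kappa(f))\,n}{\rho(f)}.$$

Besides $f$, this uses only the two norms that already appear in (1). If $K^{-1}\Sigma\preceq V(f)\preceq K\Sigma$, then $n/\rho(f)\le K^4$, and the complexity has a bound independent of $n$.

**Stationary Kernels** Suppose that the inputs $t_i$ are distinct integers, so that sampling is regular with gaps allowed. Take $M(u)_{ij}=\cos(\pi u(t_i-t_j))$. A summable stationary kernel $k$ with noise variance $\sigma^2>0$ has covariance $V(f)$, where
$$f(u)=\sigma^2+\sum_{j\in\mathbb Z}k(j)\cos(\pi ju).$$
For the RBF kernel, $f$ is decreasing on $[0,1]$ by the Jacobi triple product. The same then holds for every summable scale mixture of RBF kernels. These include the Matérn and summable rational quadratic kernels, and all their sums and products. For each of them,
$$v(f)=\kappa(f)\le \ln\Bigl(1+\sigma^{-2}\sum_{j}k(j)\Bigr),$$
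however many hyperparameters are fitted. Kernels with several spectral peaks, such as spectral mixtures, also belong to $\mathcal F$.

**Other Kernels** A piecewise constant $M$ gives all positive combinations of finitely many fixed kernel matrices, on arbitrary inputs. The linear kernel with noise is an example.

### 3.2. A Uniform Deviation Inequality

**Theorem 3.2.** *For every $\theta\in(0,1)$ there is a constant $C_\theta$, depending only on $\theta$, with the following property. Let $y\sim\mathcal N(0,\Sigma)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$,*
$$-(2+\theta)\|\lambda\|_2\sqrt z-\theta\|\lambda\|_\infty z\ \le\ y^TV(f)^{-1}y-\sum_i\lambda_i\ \le\ (2+\theta)\bigl(\|\lambda\|_2\sqrt z+\|\lambda\|_\infty z\bigr),$$
*where $\lambda=\lambda(f)$ and $z=\ln(1/\delta)+C_\theta\Lambda_\Sigma(f)$.*

The true covariance $\Sigma$ may be nonstationary, singular, or outside the model. In particular, subtracting the window mean is allowed, since this only changes $\Sigma$. A data-dependent rescaling of $y$ can be absorbed into $f$.

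None of the constants $2$ can be lowered, even for the single matrix $A(1)=\mathbf I$. As $\delta\to0$, the upper $\delta$-quantile of $\chi_1^2$ is asymptotic to $2\ln(1/\delta)$. That of $\mathcal N(0,2)$, the limit law of $\pm(\chi^2_n-n)/\sqrt n$, is asymptotic to $2\sqrt{\ln(1/\delta)}$.

### 3.3. Thresholds

**Controlling Both Errors** We now let $V_{new}=V(\hat f)$, where $\hat f\in\mathcal F$ is any measurable function of the data. It may come from a local optimizer, from cross-validation, or from a search over kernel structures.

**Theorem 3.3.** *There is a universal constant $C_*$ such that the following holds. Let $V_{H_0}$ and $V_{H_1}$ be nonzero deterministic covariance matrices, let $\delta\in(0,1)$, and define the thresholds by (1) with*
$$z_k=\ln(1/\delta)+C_*\Lambda_{V_{H_k}}(\hat f).$$
*Then, for every fitting procedure,*
$$\mathbb P[\mathcal R\ge\mathcal T_I\mid H_0]\le\delta,\qquad \mathbb P[\mathcal R\le\mathcal T_{II}\mid H_1]\le\delta.$$

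The alternative may be the product of two fixed experts, as in Caldarelli et al. (2022), or any other centered Gaussian law, such as the actual post-change law. Suppose that the test rejects when $\mathcal R\ge\mathcal T_I$. Under $H_1$, the probability that $\mathcal T_I\le\mathcal T_{II}$ and the test nevertheless accepts is then at most $\delta$.

**An Unknown Null Covariance** Theorem 3.3 still takes $V_{H_0}$ to be the true covariance under $H_0$. Comparing the subwindow with an earlier block reduces this requirement to an upper bound, which may be crude and may itself be estimated.

**Corollary 3.4.** *Let $y\sim\mathcal N(0,\Sigma)$ and $y'\sim\mathcal N(0,\Sigma')$ be arbitrarily dependent, with $\Sigma,\Sigma'\ne0$. Let $\hat f\in\mathcal F$ and $\bar V\succ0$ be functions of the data. Put $P=V(\hat f)^{-1}$, let $\bar\lambda$ be the eigenvalues of $\bar VP$, and set*
$$W=\mathcal W\Bigl(\bar\lambda,\ \ln(2/\delta)+C_*(1+v(\hat f))\ln\bigl(en(1+\kappa(\hat f))\bigr)\Bigr).$$
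*Raise an alarm when $|y^TPy-y'^TPy'|\ge2W$. Outside an event of probability at most $\delta$, the following holds whenever $\Sigma,\Sigma'\preceq\bar V$. There is no alarm if $\Sigma=\Sigma'$, and there is an alarm if $|\operatorname{Tr}[(\Sigma-\Sigma')P]|\ge4W$.*

Using $\delta/(t(t+1))$ at time $t$ makes this conclusion hold along an entire stream, for any deterministic schedule of blocks.

## 4. Necessity of the Correction

Take the inputs $1,\dots,n$ and the stationary model of Section 3.1. The next result is proved in Section E.

**Theorem 4.1.** *For every integer $m\ge1$ there are $f_0\in\mathcal F$ and a set $\mathcal F_m\subset\mathcal F$ of $2^m$ densities with the following property. Let $\Sigma=V(f_0)$ and $y\sim\mathcal N(0,\Sigma)$, and let $\hat f$ maximize the exact marginal likelihood over $\mathcal F_m$. Then $\rho(\hat f)\ge n/4$, and*
$$\lim_{m\to\infty}\liminf_{n\to\infty}\ \mathbb P\Bigl[\sum_i\lambda_i(\hat f)-y^TV(\hat f)^{-1}y>\frac{\sqrt m}{4}\|\lambda(\hat f)\|_2\Bigr]=1.$$
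*The construction can be made to satisfy either of the following:*

1. *$f_0=1$, and $\Lambda_\Sigma(f)\le3m$ on $\mathcal F_m$;*
2. *$f_0$ and all $f\in\mathcal F_m$ are nonincreasing, and $v(f)\le m$ on $\mathcal F_m$.*

For $z_0\le m/128$ and large $n$, we have $\mathcal W(\lambda,z_0)\le\sqrt m\|\lambda\|_2/4$. The uncorrected threshold therefore has type I error tending to one, for every fixed $\delta$.

By the first construction, so does the threshold with $z_0=\ln(1/\delta)+\Lambda/400$. Thus $C_*\Lambda$ cannot be replaced by any function of $\Lambda$ that is $o(\Lambda)$.

By the second construction, monotone spectra already require a correction of order $m$. On that family, Theorem 3.3 uses $O(m\ln m)$. In both examples the fitted family does not contain $f_0$.

## 5. Conclusion

The thresholds of ADAGA remain valid after arbitrary kernel fitting, at a cost governed by the variation of the fitted log spectrum. The linear dependence on this variation is necessary. We do not know whether the logarithmic factor in $\Lambda$ is needed for stationary kernels. We have not optimized $C_*$, and the value given by our proof would be conservative for short subwindows. The results concern covariances of the form $V(f)$, so approximations with learned inducing points are not covered.

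## References

Caldarelli, E., Wenk, P., Bauer, S., and Krause, A. Adaptive Gaussian process change point detection. In *ICML*, 2022.

Cuculescu, I. Martingales on von Neumann algebras. *Journal of Multivariate Analysis*, 1:17–27, 1971.

Dahlhaus, R. and Polonik, W. Nonparametric quasi-maximum likelihood estimation for Gaussian locally stationary processes. *Annals of Statistics*, 34:2790–2824, 2006.

Dirksen, S. Tail bounds via generic chaining. *Electronic Journal of Probability*, 20, 2015.

Hallman, E. Extremal bounds for Gaussian trace estimation. arXiv:2411.15454, 2024.

Han, J., Lee, K., Tong, A., and Choi, J. Confirmatory Bayesian online change point detection in the covariance structure of Gaussian processes. In *IJCAI*, 2019.

Hu, H. and Simchi-Levi, D. Simultaneous pointwise majorization for mixed tail processes with applications in Gaussian chaos and ergodic diffusions. arXiv:2609.01576, 2026.

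Isupova, O., Kuzin, D., Gustafsson, F., and Mihaylova, L. Time series change point detection with Gaussian processes. arXiv:2611.13295, 2026.

Keshavarz, H., Scott, C., and Nguyen, X. Optimal change point detection in Gaussian processes. *Journal of Statistical Planning and Inference*, 193:151–178, 2018.

Krahmer, F., Mendelson, S., and Rauhut, H. Suprema of chaos processes and the restricted isometry property. *Communications on Pure and Applied Mathematics*, 67:1877–1904, 2014.

Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28:1302–1338, 2000.

Ossiander, M. A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 15:897–919, 1987.

Saatçi, Y., Turner, R. D., and Rasmussen, C. E. Gaussian process change point models. In *ICML*, 2010.

Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

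Wasserman, L., Ramdas, A., and Balakrishnan, S. Universal inference. *PNAS*, 117:16880–16890, 2020.

## A. Notation and Standard Facts

Throughout, $g\sim\mathcal N(0,\mathbf I)$ and $X(B)=g^TBg-\operatorname{Tr}B$. The letter $C$ denotes universal constants that may change from line to line.

**Lemma A.1** (Laurent & Massart, 2000, Lemma 1). *For deterministic $B\succeq0$ and $x>0$,*
$$\mathbb P\bigl[X(B)>2\|B\|_F\sqrt x+2\|B\|x\bigr]\le e^{-x},\qquad \mathbb P\bigl[X(B)<-2\|B\|_F\sqrt x\bigr]\le e^{-x}.$$

Both norms are monotone on PSD matrices. We extend $V(f)$ to all bounded measurable $f$, and $A(f)$ to those that also have a positive lower bound. The map $f\mapsto A(f)$ reverses order, and $A(cf)=A(f)/c$.

For $Z\succ0$ and $Y\succeq0$, define
$$\Gamma(Z;Y)=\ln\det(Z+Y)-\ln\det Z=\ln\det(\mathbf I+Y^{1/2}Z^{-1}Y^{1/2}).$$
This function is increasing and concave in $Y$, and decreasing in $Z$. It satisfies
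$$\Gamma(Z;Y+Y')=\Gamma(Z;Y)+\Gamma(Z+Y;Y')\le\Gamma(Z;Y)+\Gamma(Z;Y').\tag{2}$$
This is the diminishing-returns property of information gain, familiar from GP optimization (Srinivas et al., 2010).

## B. Brackets for Inverse Covariance Matrices

We approximate $f$ by a staircase. Each step is located only as precisely as its effect on the log determinant requires.

**Lemma B.1.** *Let $v,\kappa\ge1$, $0<r\le n$ and $0<\eta\le1/4$. Consider all $f\in\mathcal F$ with*
$$v(f)\le v,\qquad |\ln f|\le\kappa,\qquad \|A(f)\|\le1,\qquad \|A(f)\|_F^2\le r.$$
*To each such $f$ one can assign a step function $\bar f$, with $\bar f\ge f$ almost everywhere, and a matrix $\Delta$ such that*
$$0\preceq A(f)-A(\bar f)\preceq\Delta,\qquad \|\Delta\|_F\le20\eta\sqrt r.$$
*The pair $(\bar f,\Delta)$ takes at most $\exp\bigl(\frac{Cv}{\eta}\ln\frac{n\kappa}{r\eta}\bigr)$ values.*

*Proof.* **Step 1: a staircase.** After changing it on a countable set, we may assume that $\varphi=\ln f$ is right-continuous. Let $u_0=0$, and let $u_i$ be the infimum of the $u>u_{i-1}$ with $|\varphi(u)-\varphi(u_{i-1})|>\eta$, or $1$ if there is none. Whenever $u_i<1$, we have $|\varphi(u_i)-\varphi(u_{i-1})|\ge\eta$. There are therefore at most $v/\eta$ interior breakpoints.

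On $I_i=[u_{i-1},u_i)$, the height $c_i=\eta\lfloor\varphi(u_{i-1})/\eta\rfloor-\eta$ satisfies $c_i\le\varphi\le c_i+3\eta$. Moreover, $\sum_i|c_{i+1}-c_i|\le2v$. By inserting empty intervals, we can arrange that there are exactly $m=\lceil4v/\eta\rceil$ intervals and that $c_{i+1}-c_i\in\{-\eta,0,\eta\}$.

Put $w_i=e^{c_i}$ and $w_0=w_1$, so that $w_i\le2w_{i-1}$. Then
$$s=\eta e^{-\kappa}+\sum_{i=1}^mw_i1_{I_i}\qquad\text{satisfies}\qquad e^{-3\eta}f\le s\le e^\eta f\quad\text{a.e.}\tag{3}$$

**Step 2: locating the breakpoints.** Let $\tau=\eta^2r/m$, $Z_0=\eta e^{-\kappa}M([0,1])$ and $G_0=\{0\}$. We construct closed intervals $G_i\ni u_i$, intervals $J_i$, integers $k_i\ge0$, and matrices $Z_i=Z_{i-1}+w_iM(J_i)$ such that
$$J_i\subseteq I_i\subseteq G_{i-1}\cup J_i\cup G_i,\qquad \Gamma(Z_i;w_iM(G_i))\le\tau,\qquad \ln\frac{\det Z_i}{\det Z_{i-1}}=k_i\tau.\tag{4}$$
The middle condition holds for $i=0$. For the inductive step, write $G_{i-1}=[\alpha,\beta]$. Since $u_i\ge u_{i-1}\ge\alpha$, there are two cases.

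*Case $u_i\le\beta$.* By continuity, there is a smallest $\gamma\in[\alpha,\beta]$ with
$$\Gamma\bigl(Z_{i-1};2w_{i-1}M([\alpha,\gamma])\bigr)=\Gamma\bigl(Z_{i-1};2w_{i-1}M([\gamma,\beta])\bigr).$$
By concavity, this common value is at most $\Gamma(Z_{i-1};w_{i-1}M(G_{i-1}))\le\tau$. Let $G_i$ be one of the two pieces that contains $u_i$, and set $J_i=\emptyset$ and $k_i=0$. Since $w_i\le2w_{i-1}$, (4) holds.

*Case $u_i>\beta$.* The function $\Phi(u)=\Gamma(Z_{i-1};w_iM([\beta,u]))$ is continuous and nondecreasing on $[\beta,1]$, and $\Phi(\beta)=0$. Set $k_i=\lfloor\Phi(u_i)/\tau\rfloor$ and
$$G_i=[\alpha',\beta']=\{u\in[\beta,1]:k_i\tau\le\Phi(u)\le(k_i+1)\tau\},\qquad J_i=[\beta,\alpha').$$
Then $\Phi(\alpha')=k_i\tau$. By the identity in (2), $\Gamma(Z_i;w_iM(G_i))=\Phi(\beta')-\Phi(\alpha')\le\tau$. Hence (4) holds again.

Now define
$$s^-=\eta e^{-\kappa}+\sum_iw_i1_{J_i},\qquad s^+=s^-+\sum_iw_i(1_{G_{i-1}}+1_{G_i}).$$
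Then $s^-\le s\le s^+$, and $V(s^-)=Z_m\succeq Z_i$ for all $i$. By (2), (4) and $w_i\le2w_{i-1}$,
$$\ln\det V(s^+)-\ln\det V(s^-)\le\sum_{i=1}^m(2\tau+\tau)=3\eta^2r.\tag{5}$$

**Step 3: counting.** The pair $(s^-,s^+)$ can be reconstructed recursively from the following data:

- the first height, with at most $2\kappa/\eta+5$ choices;
- the height increments, with at most $3^m$ choices;
- the outcome of each step (left piece, right piece, or second case), with at most $3^m$ choices;
- the integers $k_i$.

Since $s^-\le2e^\kappa$, (4) gives
$$\tau\sum_ik_i=\ln\frac{\det Z_m}{\det Z_0}\le n\bigl(2\kappa+\ln(2/\eta)\bigr)\le\frac{2n\kappa}{\eta}.$$
Thus $\sum_ik_i\le K=\lfloor2mn\kappa/(r\eta^3)\rfloor$. The number of such sequences is $\binom{K+m}{m}\le(e(1+K/m))^m$. Multiplying these counts gives the stated bound for $(s^-,s^+)$.

**Step 4: the width.** Write $\psi(t)=t/(1+t)$, and define
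$$\bar f=e^{3\eta}s^+,\qquad D=e^\eta A(s^-)-A(\bar f),\qquad \Delta=2\psi(D).$$
These depend only on $(s^-,s^+)$. By (3), $e^{-\eta}s^-\le f\le\bar f$. Hence $U=A(f)-A(\bar f)$ satisfies $0\preceq U\preceq D$ and $U\preceq\mathbf I$. The map $B\mapsto\psi(B)=\mathbf I-(\mathbf I+B)^{-1}$ preserves order, and $t\le2\psi(t)$ on $[0,1]$. Therefore $U\preceq2\psi(U)\preceq\Delta$.

Next, split $D=D'+D''$, where
$$D'=e^\eta\bigl(A(s^-)-A(s^+)\bigr),\qquad D''=(e^{4\eta}-1)A(\bar f).$$
Both are PSD. The identity $\psi(D)-\psi(D')=(\mathbf I+D')^{-1}D''(\mathbf I+D)^{-1}$ gives
$$\|\psi(D)-\psi(D')\|_F\le\|D''\|_F\le7\eta\sqrt r.$$

Finally, $D'=e^\eta B^T(N-\mathbf I)B$ with
$$B=V(s^+)^{-1/2}\Sigma^{1/2},\qquad N=V(s^+)^{1/2}V(s^-)^{-1}V(s^+)^{1/2}\succeq\mathbf I.$$
Here $\|B\|^2=\|A(s^+)\|\le e^{3\eta}$. If $\nu_j$ are the ordered eigenvalues of $N$, the $j$-th eigenvalue of $D'$ is therefore at most $e(\nu_j-1)$. Since $\psi^2\le\psi$ and $\psi(e(\nu-1))\le e(1-1/\nu)\le e\ln\nu$, (5) yields
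$$\|\psi(D')\|_F^2\le e\ln\det N\le3e\eta^2r.$$
Thus $\|\Delta\|_F\le2(7+\sqrt{3e})\eta\sqrt r\le20\eta\sqrt r$. ∎

## C. Chaining with Matrix Brackets

The brackets above are narrow in Frobenius norm but can be wide in a few directions. We remove these directions level by level. This adapts the truncation argument of Ossiander (1987), with decreasing projections in place of stopping times, in the spirit of Cuculescu (1971).

**Proposition C.1.** *Let $0<\theta\le1/2$, $\varepsilon>0$ and $H\ge\theta^{-2}$. Consider a family of matrices $0\preceq A\preceq\mathbf I$. Suppose that each member is assigned matrices $A_k,\Delta_k$, $k\ge0$, with*
$$0\preceq A_0\preceq A_1\preceq\dots\preceq A,\qquad A-A_k\preceq\Delta_k,\qquad \|\Delta_k\|_F\le2^{-k}\varepsilon.$$
*Suppose also that, for each $k\ge0$, the list $(A_j,\Delta_j)_{j\le k+1}$ takes at most $\exp(3^kH)$ values. Let $x\ge1$ and $z=x+H$. With probability at least $1-12e^{-x}$, every member satisfies*
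$$-2\|A\|_F\sqrt z-\mathcal E\ \le\ X(A)\ \le\ 2\|A\|_F\sqrt z+2z+\mathcal E,$$
*where $\mathcal E=C(\theta\|A\|_F\sqrt z+\theta z+\theta^{-2}\varepsilon\sqrt z)$.*

*Proof.* **Step 1: projections.** For $k\ge0$, set
$$h_k=3^kz,\qquad d_k=\lceil\theta^2h_k\rceil\le2\theta^2h_k\le h_k,\qquad a_k=\frac{2^{-k}\varepsilon}{\theta\sqrt{h_k}}.$$
Let $a_{-1}=1$ and $Q_{-1}=\mathbf I$. Given the projection $Q_{k-1}$, compress $\Delta_k$ to its range. Let $E_k$ project onto the top $d_k$ eigenvectors of this compression, or onto the whole range if its dimension is smaller. Ties are broken by a fixed rule. Put $Q_k=Q_{k-1}-E_k$ and $P_k=\mathbf I-Q_k$.

These projections depend only on $\Delta_0,\dots,\Delta_k$. Finitely many $E_k$ are nonzero, and they sum to $\mathbf I$. Also $\|Q_k\Delta_kQ_k\|\le\|\Delta_k\|_F/\sqrt{d_k}\le a_k$.

Write $U_k=A-A_k$ and $D_k=A_{k+1}-A_k$. The $U_k$ decrease, and $0\preceq D_k\preceq U_k\preceq\mathbf I$. Consequently,
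$$\|D_j^{1/2}Q_j\|^2\le a_j,\qquad \|D_j^{1/2}E_k\|^2\le\|U_j^{1/2}E_k\|^2\le a_{k-1}\quad(j\ge k).\tag{6}$$

Define $p_k=\sqrt{a_{k-1}h_k}$ and $p=\sum_{k\ge1}p_k$. Then $p_0=\sqrt z$ and $a_kh_k\le p_{k+1}^2=3\theta^{-1}\varepsilon\sqrt z\,(\sqrt3/2)^k$. Summing the geometric series gives $p^2\le C\varepsilon\sqrt z/\theta$. Using $p\sqrt z\le\theta z+p^2/\theta$, we obtain
$$p(p_0+p)\le\theta z+C\theta^{-2}\varepsilon\sqrt z.\tag{7}$$

**Step 2: a good event.** For a fixed list $(A_j,\Delta_j)_{j\le k+1}$, the following three bounds hold except with probability $5e^{-h_k}$:
$$\begin{gathered}\|E_kg\|^2\le5h_k,\qquad |X(Q_kD_kQ_k)|\le4a_kh_k,\\ |g^TP_kD_kQ_kg|\le\sqrt{2h_k}\,\|Q_kD_kP_kg\|.\end{gathered}\tag{8}$$
The first two follow from Lemma A.1, using (6) and $\|Q_kD_kQ_k\|_F\le2^{-k}\varepsilon\le a_k\sqrt{h_k}$. The third is a Gaussian tail bound conditional on $P_kg$, which is independent of $Q_kg$. By a union bound, (8) holds for all members and all $k$, except with probability $5\sum_ke^{-3^kx}\le10e^{-x}$.

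**Step 3: the remainder.** We have
$$U_0=\sum_jQ_jD_jQ_j+\sum_j(P_jD_jQ_j+Q_jD_jP_j)+\sum_{k,l}E_kU_{\max(k,l)}E_l.\tag{9}$$
To check this, multiply by $E_k$ on the left and $E_l$ on the right, with $k\le l$. The three sums contribute the corresponding blocks of $\sum_{j<k}D_j$, $\sum_{k\le j<l}D_j$ and $U_l$, which add up to $U_0$. The case $k>l$ follows by symmetry.

Set aside the term $S=E_0U_0E_0$. By (8), the first sum in (9) contributes at most $4p^2$ to $|X(U_0-S)|$.

The second sum has trace zero. By (6) and (8),
$$\|Q_jD_jP_jg\|\le\sqrt{a_j}\sum_{k\le j}\sqrt{a_{k-1}}\,\|E_kg\|\le\sqrt{5a_j}\,(p_0+p).$$
Its contribution is therefore at most $2\sqrt{10}\,p(p_0+p)$.

In the third sum, (6), (8) and Cauchy–Schwarz give $|g^TE_kU_{\max(k,l)}E_lg|\le5p_kp_l$. Over $(k,l)\ne(0,0)$, these bounds add up to $5(2p_0p+p^2)$. The corresponding traces add up to at most $\sum_{k\ge1}a_{k-1}d_k\le p^2$. Altogether,
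$$|X(A)-X(A_0+S)|=|X(U_0-S)|\le17p(p_0+p).\tag{10}$$

**Step 4: the lower bound.** We have $S\succeq0$ and $\operatorname{Tr}S\le\sqrt{d_0}\|S\|_F\le\varepsilon\sqrt z$. There are at most $e^H$ matrices $A_0$. By Lemma A.1, except with probability $e^{-x}$, every member satisfies
$$X(A_0+S)\ge X(A_0)-\varepsilon\sqrt z\ge-2\|A\|_F\sqrt z-\varepsilon\sqrt z.$$
Together with (7) and (10), this proves the lower bound.

**Step 5: the upper bound.** To keep the constant $2$, we replace $S$ by a matrix of rank one. Let $w=Sg/\sqrt{g^TSg}$, with $w=0$ if $g^TSg=0$. Then $(w^Tg)^2=g^TSg$, and $ww^T\preceq S$ by Cauchy–Schwarz. So $w$ lies in the ball of radius $\min(1,\sqrt\varepsilon)$ in the range of $E_0$.

For each possible $E_0$, fix a $\theta$-net of this ball with at most $(3/\theta)^{d_0}\le e^{3\theta z}$ points. This gives at most $e^{H+3\theta z}$ deterministic matrices $B=A_0+w'w'^T$, with $w'$ a net point. By Lemma A.1, except with probability $e^{-x}$, all of them satisfy
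$$X(B)\le2\|B\|_F\sqrt{(1+3\theta)z}+2\|B\|(1+3\theta)z.\tag{11}$$

Choose $w'$ within $\theta$ of $w$. Then $\|ww^T-w'w'^T\|\le2\theta$, and
$$X(A_0+S)\le X(B)+\|w'\|^2+2\theta\|E_0g\|^2\le X(B)+\varepsilon+10\theta z.\tag{12}$$
Clearly $\|B\|_F\le\|A\|_F+\varepsilon$. For the operator norm, write
$$A_0+S=A-Q_0U_0Q_0-(E_0U_0Q_0+Q_0U_0E_0).$$
The matrix in parentheses has norm $\|E_0U_0Q_0\|\le\sqrt{a_0}$. Hence $A_0+S\preceq(1+\sqrt{a_0})\mathbf I$, and $\|B\|\le1+\sqrt{a_0}+2\theta$. Substituting into (11) and (12), and using $\sqrt{a_0}\,z\le p_0p$, gives
$$X(A_0+S)\le(2+C\theta)(\|A\|_F\sqrt z+z)+C\varepsilon\sqrt z+Cp_0p.$$
Equations (7) and (10) complete the proof. The exceptional probabilities add up to at most $12e^{-x}$. ∎

## D. Proofs for the Thresholds

### D.1. Proof of Theorem 3.2

We may assume $\theta\le1/2$. Write $y=\Sigma^{1/2}g$, so that the quantity to be bounded is $X(A(f))$. The set of $y$ that satisfy all the inequalities is closed, hence measurable.

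The statement is invariant under rescaling $\Sigma$ or $f$. We may therefore assume $\|A(1)\|=1$ and consider only $f$ with $\|A(f)\|=1$. Since $A(1)/\sup f\preceq A(f)\preceq A(1)/\inf f$, such an $f$ satisfies $\inf f\le1\le\sup f$. Hence $|\ln f|\le\kappa(f)$. Moreover, $\rho(f)=\|A(f)\|_F^2$.

Divide these functions into classes indexed by integers $a,b,c\ge0$, according to
$$2^a\le1+v(f)<2^{a+1},\qquad 2^b\le1+\kappa(f)<2^{b+1},\qquad 2^c\le n/\rho(f)<2^{c+1}.$$
On each class, $\Lambda_{abc}:=2^a(1+b+c)\le2\Lambda_\Sigma(f)$.

Fix a class. For each $k\ge0$, apply Lemma B.1 with $v=2^{a+1}$, $\kappa=2^{b+1}$, $r=2^{-c}n$ and $\eta=2^{-k}\theta^3$, obtaining $(\bar f_k,\Delta_k)$. Put $A_k=A(\min_{j\le k}\bar f_j)$. These matrices increase with $k$, and $A(\bar f_k)\preceq A_k\preceq A(f)$. The order and norm conditions of Proposition C.1 thus hold with
$$\varepsilon=20\theta^3\sqrt r\le29\theta^3\|A(f)\|_F.$$
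The logarithm of the number of lists up to level $k+1$ is at most
$$\sum_{j\le k+1}C\,2^{a+j}\theta^{-3}\ln\bigl(2^{b+c+j+1}\theta^{-3}\bigr)\le3^kH,\qquad H=C'_\theta\Lambda_{abc},$$
for a suitable $C'_\theta\ge\theta^{-2}$ depending only on $\theta$.

Apply Proposition C.1 with $x=\ln(96/\delta)+(a+b+c)\ln2$. Summed over all classes, the exceptional probabilities total at most $12\cdot8\,\delta/96=\delta$. On each class,
$$x+H\le\ln(1/\delta)+C_\theta\Lambda_\Sigma(f)=z,\qquad \mathcal E\le C\theta\bigl(\|A(f)\|_F\sqrt z+z\bigr).$$
This proves the theorem with $C\theta$ in place of $\theta$. Rescaling $\theta$ completes the proof. ∎

### D.2. Proofs of Theorem 3.3 and Corollary 3.4

Take $\theta=0.08$ and $C_*=C_{0.08}$. Then
$$2.08\bigl(\|\lambda\|_2\sqrt z+\|\lambda\|_\infty z\bigr)\le2.08\bigl(8^{-1/2}+8^{-1}\bigr)\mathcal W(\lambda,z)<\mathcal W(\lambda,z).$$
Apply Theorem 3.2 with $\Sigma=V_{H_k}$. Its conclusion holds for all $f$, and so for $\hat f$. Hence $|\mathcal R-\mu_{H_k}|<\mathcal W(\lambda_{H_k},z_k)$ with probability at least $1-\delta$ under $H_k$. This proves Theorem 3.3.

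For the corollary, apply the same bound to $y$ and to $y'$, each at level $\delta/2$, and use $\rho\ge1$. If $\Sigma,\Sigma'\preceq\bar V$, the norms of both eigenvalue vectors are at most those of $\bar\lambda$. Therefore
$$\bigl|y^TPy-y'^TPy'-\operatorname{Tr}[(\Sigma-\Sigma')P]\bigr|<2W,$$
and both claims follow. ∎

## E. Proof of Theorem 4.1

**The Families** Divide $[0,1]$ into $m$ equal intervals $I_1,\dots,I_m$. Let $\alpha=\ln2$, so that
$$\alpha-\ln\alpha=2\alpha-\ln(2\alpha).\tag{13}$$
Let $\mathcal F_m$ consist of the functions $f=f_0/h$, where $h$ takes a constant value $h_j\in\{\alpha,2\alpha\}$ on each $I_j$. The eigenvalues of $A(f)$ lie in $[\alpha,2\alpha]$, so $\rho(f)\ge n/4$.

For the first construction, take $f_0=1$. Then $1+v(f)\le m$ and $\kappa(f)\le\ln2$, so $\Lambda_\Sigma(f)\le m\ln(4e(1+\ln2))\le3m$.

For the second, take $f_0=2^{-j}$ on $I_j$. Every $f\in\mathcal F_m$ is then nonincreasing, with $v(f)\le m\ln2$.

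**Toeplitz Estimates** Fix $m$ and let $n\to\infty$. We need some classical Szegő-type estimates, and include their proofs. For a fixed step function $q$, extended evenly, $V(q)$ is the compression of multiplication by $q$ to $n$ consecutive Fourier modes. Let $\Pi$ be the projection onto these modes. The Fourier coefficients satisfy $\hat q_j=O(1/|j|)$, so
$$\|(1-\Pi)q\Pi\|_F^2=\sum_j\min(|j|,n)\hat q_j^2=O(\ln n).$$
For two step functions, $V(qq')-V(q)V(q')=\Pi q(1-\Pi)q'\Pi$ therefore has trace norm $O(\ln n)$.

Suppose $q>0$, and let $(\mu_i,e_i)$ be orthonormal eigenpairs of $V(q)$. Then $\mu_i\in[\min q,\max q]$, $\langle e_i,(q-\mu_i)e_i\rangle=0$, and $\sum_i\|(q-\mu_i)e_i\|^2=O(\ln n)$. For a smooth function $\Psi$ on $(0,\infty)$, Taylor expansion around each $\mu_i$ gives
$$\|V(\Psi\circ q)-\Psi(V(q))\|_F^2=O(\ln n),\qquad \operatorname{Tr}\Psi(V(q))=n\int\Psi\circ q+O(\ln n).$$

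Apply these facts to the square root, the inverse and the logarithm. For the trace of $A(f)$, multiply $V(f_0)-V(h)V(f)$ by the uniformly bounded matrix $V(f)^{-1}$. We obtain
$$\begin{gathered}\|A(f)-V(h)\|_F=O(\ln n),\qquad \operatorname{Tr}A(f)=n\int h+O(\ln n),\\ \ln\det V(f)=n\int\ln f+O(\ln n).\end{gathered}\tag{14}$$

**The Fitted Kernel** Let $\xi_j=\sqrt{m/(2n)}\,X(V(1_{I_j}))$. For each step function $q$, the matrix $V(q)$ has uniformly bounded eigenvalues, and $\operatorname{Var}X(V(q))=2n\int q^2+O(\ln n)$. By the Lyapunov and Cramér–Wold theorems, $(\xi_1,\dots,\xi_m)$ converges in law to a standard Gaussian vector. By (14),
$$X(A(f))=\sqrt{2n/m}\,\sum_jh_j\xi_j+O_P(\ln n).$$

Up to a constant, twice the negative log likelihood is
$$y^TV(f)^{-1}y+\ln\det V(f)=n\int(h-\ln h+\ln f_0)+X(A(f))+O(\ln n).$$
By (13), the integral is the same for all $f\in\mathcal F_m$. Hence, with probability tending to one, $\hat f$ has $h_j=2\alpha$ exactly when $\xi_j<0$. Writing $\xi_j^\pm$ for the positive and negative parts, we get
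$$\frac{-X(A(\hat f))}{2\alpha\sqrt n}=\frac1{\sqrt{2m}}\sum_j(2\xi_j^--\xi_j^+)+o_P(1).$$

In the limit $n\to\infty$, the summands are i.i.d. with mean $1/\sqrt{2\pi}$. As $m\to\infty$, the right side divided by $\sqrt m$ thus converges in probability to $1/(2\sqrt\pi)>1/4$. Since $\|\lambda(\hat f)\|_2\le2\alpha\sqrt n$, the theorem follows. ∎
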